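# Bounded Runs of MeFBO Converge on Smooth Tame Problems: The Step-Size Threshold 5/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop Moreau envelope methods such as MeFBO handle federated bilevel problems with a nonconvex lower level by increasing a penalty parameter during training. Their guarantees bound a scaled residual at the best iterate and leave open whether the iterates converge. We answer this for unconstrained problems whose losses are $C^4$, have Lipschitz gradients, and are tame (for example, real analytic). We allow local steps, partial participation, and noise with only bounded variance. With MeFBO's polynomial schedules and server steps of order $t^{-q}$, $5/8<q<1$, almost every bounded run converges to a single point. The number $5/8$ cannot be lowered: for every $q\in(1/2,5/8)$ and sufficiently slow penalty growth, we construct an instance with bounded iterates that almost surely fail to converge. Our proof also shows that bounded runs of ordinary SGD on tame $C^3$ objectives converge for $5/8<q<1$, where earlier results need $q>2/3$. The main tool is a random change of variables that removes the high frequencies of the noise, even near saddle points.

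## 1 Introduction

Federated bilevel optimization (FBO) trains nested models on data that stay with the clients. Much of its theory assumes a strongly convex lower level. MeFBO [1] drops this assumption by using the Moreau envelope reformulation of [2, 3]. Clients run stochastic descent ascent on a penalized objective, and the penalty $c_t$ grows to infinity in the same loop.

For server steps of order $t^{-q}$ with $1/2<q<1$, Theorem C.1 of [1] bounds the smallest expected residual over the first $T$ rounds. In that residual the upper-level gradient is divided by $c_t$. The bound does not identify a model that training produces. This leads to our question:

> With a nonconvex lower level, for which step sizes do the iterates of MeFBO converge, and what does their limit solve?

Three obstacles stand in the way.

**The objective keeps moving.** Its minimizers need not be isolated, and its curvature along the feasible set vanishes as $c_t\to\infty$.

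**Client drift is not summable.** The client steps in [1] have order $t^{-1/4}$. For $q\le 3/4$, the bias they cause is too large to be treated as a summable error.

**Length arguments stop at $q=2/3$.** With step $\lambda_t$, noise typically keeps the gradient at size $\sqrt{\lambda_t}$, even near a nondegenerate minimizer. The accumulated drift $\sum_t\lambda_t^{3/2}$ is infinite for $q\le2/3$.

### 1.1 Main Contributions

The results on MeFBO concern unconstrained problems with smooth tame losses, under Assumptions 3.1–3.3.

- Almost every bounded run converges when $5/8<q<1$ (Theorem 3.4). No convexity, Polyak–Łojasiewicz condition, or isolated solution is assumed.
- The threshold is sharp. For each $q\in(1/2,5/8)$ and slow penalty growth, convergence can fail almost surely, even with a strongly convex lower level (Theorem 3.5).
- For the penalty exponents used in [1], the limit satisfies an unscaled stationarity condition. A feasible limit is a KKT point under a generic rank condition (Theorem 3.6). Under additional global assumptions, a warm start makes infeasible limits unlikely (Proposition 3.7).

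Table 1: Guarantees for steps of order $t^{-q}$. The SGD results [5, 6] require less smoothness than ours.

| Result | Method | Growing penalty | Conclusion | Exponent |
|---|---|---|---|---|
| [1] | MeFBO | ✓ | best-iterate residual | $q>1/2$ |
| [4] | SGD | ✗ | bounded runs converge | $q>3/4$ |
| [5, 6] | SGD | ✗ | bounded runs converge | $q>2/3$ |
| Corollary 3.8 | SGD | ✗ | bounded runs converge | $q>5/8$ |
| Theorems 3.4, 3.5 | MeFBO | ✓ | bounded runs converge | $q>5/8$, sharp |

### 1.2 Related Work

Work on bilevel problems without strong convexity gives residual bounds [3, 7, 8] or almost sure stationarity along a subsequence [9]. Bolte et al. [10] analyze deterministic methods when all lower-level critical points are nondegenerate. We know of no earlier convergence theorem for the full sequence of a stochastic Moreau envelope method with growing penalty.

The closest results concern SGD on one fixed Łojasiewicz function. Tadić [4] proved convergence for $q>3/4$. Dereich and Kassing [5] reached $q>2/3$ and gave evidence that this is the natural limit in their class. Qiu, Ma and Milzarek [6] obtained $q>2/3$ under bounded variance, also with momentum.

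Our proof borrows several ideas. Removing noise by a change of coordinates is the principle of stochastic normal forms [11]. The expansion of local steps follows a calculation familiar from meta-learning [12]. The deterministic Lemma A.2 uses Kurdyka's method of selecting a point of least slope on each level set [13], and a curve selection argument like that for sweeping processes [14]. See [15, 16] for related length estimates. We prove that lemma for completeness and do not count it as a contribution.

## 2 Problem and Algorithm

Consider $n$ clients with positive weights $w_i$ summing to one, and the problem
$$\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d_y}} F(x,y)\quad\text{s.t.}\quad y\in\arg\min G(x,\cdot),\qquad F=\sum_iw_if_i,\quad G=\sum_iw_ig_i .$$

### 2.1 The Moreau Envelope Reformulation

Write $z=(x,y)$ and $u=(x,y,\theta)$. For an inverse penalty $\varepsilon\ge0$, define
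$$\Upsilon^i_\varepsilon(u)=\varepsilon f_i(x,y)+g_i(x,y)-g_i(x,\theta)-\frac{|\theta-y|^2}{2\gamma},\qquad \Upsilon_\varepsilon=\sum_iw_i\Upsilon_\varepsilon^i .$$
The gap between $G$ and its Moreau envelope is $\Gamma(z)=\max_\theta\Upsilon_0(z,\theta)$. Suppose that $\nabla G$ is $L_2$-Lipschitz and $\gamma<1/(2L_2)$. By strong concavity the maximizer $\theta^*(z)$ is unique and Lipschitz, and
$$\nabla\Gamma(z)=\nabla_z\Upsilon_0(z,\theta^*(z))=\nabla G(x,y)-\nabla G(x,\theta^*(z)). \tag{1}$$
Moreover $\Gamma\ge0$, with equality exactly when $\nabla_yG(z)=0$. We call such points *feasible*. The reformulation minimizes $F$ over them, so it replaces lower-level optimality by stationarity.

### 2.2 The MeFBO Iteration

In the blocks $(z,\theta)$, let $S=\operatorname{diag}(I,-I)$ and $B=\operatorname{diag}(\beta I,I)$. Put $\varepsilon_t=1/c_t$. Round $t$ has three steps.

1. The server draws a uniformly random set $C_t$ of $P$ clients.
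2. Each client $i\in C_t$ starts at $u_i^0=u_t$ and sets $u_i^{k+1}=u_i^k-\eta_th_i^k$ for $0\le k<\tau$. Here $h_i^k$ is $S\nabla\Upsilon^i_{\varepsilon_t}(u_i^k)$ computed with stochastic gradients.
3. The server sets
$$u_{t+1}=u_t-\lambda_tBh_t,\qquad h_t=\frac nP\sum_{i\in C_t}\frac{w_i}{\tau}\sum_{k<\tau}h_i^k .$$

This is Algorithm 1 of [1] without constraints.

## 3 Theoretical Investigation

### 3.1 Assumptions

Fix an o-minimal structure containing the exponential and the restricted analytic functions, such as $\mathbb R_{\mathrm{an},\exp}$ [17]. A function is *tame* if its restriction to every ball is definable. Semialgebraic and real analytic functions are tame. Examples include the empirical cross-entropy losses of networks with sigmoid, tanh or softplus activations.

**Assumption 3.1.** Each $f_i$ and $g_i$ is tame and $C^4$. Their gradients are Lipschitz with constants $L_1$ and $L_2$, respectively.

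**Assumption 3.2.** The stochastic gradients of $f_i$ and $g_i$ are unbiased and have uniformly bounded variance. The client sets and the samples used in different local steps are independent.

**Assumption 3.3.** We have $0<\gamma<1/(2L_2)$ and $0<\beta\le1/20$. For positive constants $c_\lambda,c_\eta,\underline c,p$ and $q\in(1/2,1)$,
$$\lambda_t=c_\lambda(t+1)^{-q},\qquad \eta_t=c_\eta(t+1)^{-1/4},\qquad c_t=\underline c\,(t+1)^p .$$

These are the schedules of [1, Theorem C.1], with $\tau$ and $P$ absorbed into the constants.

### 3.2 Convergence Results

**Theorem 3.4 (Convergence).** *Under Assumptions 3.1–3.3, let $q>5/8$. Almost surely on the event $\{\sup_t|u_t|<\infty\}$, the sequence $u_t$ converges. If the gradient errors have uniformly bounded moments of every order, $q>3/5$ suffices.*

**Theorem 3.5 (Sharpness).** *Let $1/2<q<5/8$ and $0<p\le(5-8q)/14$. Fix $\gamma\in(0,1/2)$, $\beta\in(0,1/20]$ and $\underline c=1$. For every sufficiently small $c_\lambda$, there is an instance satisfying Assumptions 3.1–3.3, with $n=P=\tau=1$, $d_x=4$, $d_y=1$ and $G=y^2/2$, that has the following property. From a suitable initial point the iterates are bounded and, almost surely,*
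$$\liminf_t x_{4,t}\le-\tfrac12,\qquad \limsup_t x_{4,t}\ge\tfrac12 .$$

In this instance $F$ is $C^\infty$ and is a polynomial on a box containing all late iterates. More derivatives therefore cannot lower the threshold.

**Theorem 3.6 (The limit).** *In either case of Theorem 3.4, let $z_*$ be the limit of $z_t$. Almost surely on the event of boundedness:*

*(i) $\nabla\Gamma(z_*)=0$.*

*(ii) If $p\le1-q$ and $p<1/4$, there are points $z^j\to z_*$ and numbers $c^j\to\infty$ with $\nabla F(z^j)+c^j\nabla\Gamma(z^j)\to0$.*

*(iii) Suppose in (ii) that $z_*$ is feasible and that $A_*=[\nabla^2_{yx}G,\ \nabla^2_{yy}G](z_*)$ has full row rank. Then $\nabla F(z_*)+A_*^\top\nu=0$ for some $\nu$. Thus $z_*$ is a KKT point of $\min\{F:\nabla_yG=0\}$.*

The condition $p<(1-q)/2$ of [1] implies both conditions in (ii). The rank condition allows a singular lower-level Hessian. By Sard's theorem for definable maps, it holds at every feasible point of $G-\langle b,y\rangle$ for almost every $b$. When $\nabla^2_{yy}G(z_*)$ is invertible, (iii) says that the hypergradient along the local branch of stationary points vanishes.

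**Proposition 3.7 (Feasibility).** *In the setting of Theorem 3.4, let $G$ be globally definable. Assume also, as in [1], that $F\ge\underline F$ and that $\nabla f_i$, $\nabla_xg_i$ and $\nabla_yg_i-\nabla_yG$ are bounded. There are constants $c_0,C>0$ such that, for $\theta_0=y_0$, $\underline c\ge1$ and $c_\lambda,c_\eta\le c_0$,*
$$\mathbb P(\text{the run is bounded and }z_*\text{ is infeasible})\le C\Big(|\nabla_yG(z_0)|^2+\frac{F(z_0)-\underline F}{\underline c}+c_\lambda\Big).$$

**Corollary 3.8 (Ordinary SGD).** *Let $f$ be tame and $C^3$, and let $x_{t+1}=x_t-\lambda_t(\nabla f(x_t)+e_t)$ with $\lambda_t=c_\lambda(t+1)^{-q}$ and $5/8<q<1$. Suppose that, given the past, $e_t$ has mean zero and uniformly bounded variance. Then $x_t$ converges almost surely on the event that it is bounded.*

## 4 Conclusion

For unconstrained smooth tame problems with bounded-variance noise, $5/8$ is the exact threshold above which bounded runs of MeFBO converge for every polynomial penalty schedule. We do not settle the endpoint $q=5/8$, the range $q\le3/5$ under bounded noise, or problems with constraints. Our counterexample uses the growing penalty, so it does not show that Corollary 3.8 is sharp.

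## Appendix A: Proofs

### A.1 Notation

Constants $c,C>0$ may change between lines, and $\|\cdot\|_r$ is the $L^r(\mathbb P)$ norm. The history before round $t$ is $\mathcal F_t$. We use the continuous clock
$$s_t=\frac{c_\lambda(t+1)^{1-q}}{1-q},\qquad \alpha=\frac q{1-q}>1 .$$
Then $s_{t+1}-s_t=\lambda_t(1+O(1/t))$, $\lambda_t\asymp s_t^{-\alpha}$ and $t\asymp s_t^{1+\alpha}$. Also $\varepsilon_t=\varepsilon(s_t)$ and $\eta_t=\eta(s_t)$ for power functions $\varepsilon$ and $\eta$. Gradients never include the variable $s$.

We use these standard facts about definable sets and maps [17].

- A definable family of nonempty sets has a definable selection.
- A definable function of $s$ is eventually $C^1$ and monotone. If it is bounded, its derivative is therefore integrable at infinity.
- Given finitely many definable sets and maps in the $(s,h)$-plane, the region of large $s$ splits into finitely many definable $C^1$ graphs $h=b(s)$ and the open bands between them. Each piece lies inside or outside each given set, and the maps are $C^1$ on the bands in their domains.
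- A definable $C^1$ function has finitely many critical values.

A function of $s$ is *negligible* if it is positive, definable and integrable at infinity.

### A.2 Proof Sketch

**Step 1.** Client drift is, to first order, a change of potential (Lemma A.3).

**Step 2.** The resulting mean field has a definable Lyapunov function, and its Jacobian $J$ satisfies $|(i\omega+J)^{-1}|\le C/|\omega|$ (Lemma A.4).

**Step 3.** This resolvent bound lets us subtract the linear response to the noise on windows of length $s^a$ (Proposition A.5). The correction uses future noise, which is how it handles unstable directions.

**Step 4.** The remaining error is small enough for a deterministic length estimate if $a>2-\alpha$. The change of variables is invertible if $a<(\alpha-1)/2$. Both can hold when $\alpha>5/3$, that is, when $q>5/8$.

### A.3 Preliminary Lemmas

In this subsection $K$ is a compact definable set.

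**Lemma A.1.** *Let $A\subset K\times(s_0,\infty)$ be definable. Let $\Phi$ be definable, $C^1$ near $A$, and bounded on $A$. There is a negligible $\omega$ such that $|\partial_s\Phi|\le\omega(s)(1+|\nabla\Phi|)$ on $A$ for large $s$.*

*Proof.* Let $\omega_0(s)$ be the supremum of $|\partial_s\Phi|/(1+|\nabla\Phi|)$ over the slice $A_s$, truncated at $1$ and set to $0$ on empty slices. If $\omega_0$ eventually vanishes, take $\omega=s^{-2}$. Otherwise select definably $\psi(s)\in A_s$ at which the ratio is at least $\omega_0/2$. The chain rule gives
$$\omega_0(s)/2\le\Big|\frac d{ds}\Phi(\psi(s),s)\Big|+|\psi'(s)| .$$
Both terms are integrable at infinity. Hence $\omega_0$ is negligible. It tends to zero, so the truncation is eventually inactive. ∎

**Lemma A.2.** *Let $V(v,s)$ be definable and $C^1$ near $K\times(s_0,\infty)$. Let $v(s)\in K$ be locally absolutely continuous. Suppose that, for some $c,\kappa>0$,*
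$$\langle\nabla V(v,s),\dot v\rangle\le-c|\nabla V(v,s)|^2+\delta(s)^2\ \text{ a.e.},\qquad \int^\infty s^{1+\kappa}\delta^2\,ds<\infty .$$
*Then $\int^\infty|\nabla V(v(s),s)|\,ds<\infty$.*

*Proof.* **Removing the error.** Add a variable $\zeta$ with $\dot\zeta=-s^{1+\kappa}\delta^2-cs^{-1-\kappa}$. It is bounded. The function $V+s^{-1-\kappa}\zeta$ satisfies the hypothesis with zero error along $(v,\zeta)$. We may thus assume $\delta=0$. Put $h(s)=V(v(s),s)$ and $\sigma(s)=|\nabla V(v(s),s)|$.

**Strips.** Take definable $b_-<b_+$ and let $E=\{s:b_-(s)<h(s)<b_+(s)\}$. Let $\varphi(s,h)$ be definable, bounded on the closed strip between $b_-$ and $b_+$, and $C^1$ near it. We claim that
$$\frac d{ds}\varphi(s,h(s))\le-c'\sigma+\text{(integrable)}\ \text{ on }E,\ \ c'>0\quad\Longrightarrow\quad\int_E\sigma<\infty. \tag{2}$$
Indeed, clip $h(s)$ to $[b_-(s),b_+(s)]$ and apply $\varphi$. The result is bounded and locally absolutely continuous. Almost everywhere outside $E$, its derivative equals that of $\varphi(s,b_-(s))$ or $\varphi(s,b_+(s))$. These two functions are bounded and definable, so their derivatives are integrable. Integration gives (2).

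**Thin strips.** Suppose that $d=b_+-b_-$ is negligible. Apply Lemma A.1 to $\Phi=(V-b_-)/d$ on the set where $0\le\Phi\le1$, obtaining $\omega$. Set
$$\tilde d=d+\omega,\qquad \varkappa=d/\tilde d,\qquad \varphi=(h-b_-)/\tilde d .$$
Along the curve $\varphi=\varkappa\Phi$. On $E$ we therefore have
$$\frac{d\varphi}{ds}\le|\varkappa'|+\omega+\sigma-\frac{c\sigma^2}{\tilde d}\le-\sigma+|\varkappa'|+\omega+\frac{\tilde d}c .$$
By (2), every strip of negligible width contributes finitely to $\int\sigma$.

**The remaining levels.** For $h\in V(K,s)$, select definably a minimizer $\psi(s,h)$ of $|\nabla V(\cdot,s)|$ on $\{v\in K:V(v,s)=h\}$. Decompose the domain so that, on each band, $\psi$ is $C^1$ and each $\partial_h\psi_j$ has constant sign. On one band let $\varphi=\sum_j\pm\psi_j$, with signs chosen so that $\varphi_h=\sum_j|\partial_h\psi_j|$. This function is bounded.

Differentiating $V(\psi(s,h),s)=h$ gives $1\le|\nabla V(\psi,s)|\,\varphi_h$. By minimality, $\varphi_h\sigma\ge1$ whenever $(s,h(s))$ lies in the band. Lemma A.1 applied to $\varphi(s,V(v,s))$ gives a negligible $\omega$ such that, at those times,
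$$\frac d{ds}\varphi(s,h(s))\le\omega(1+\varphi_h\sigma)-c\varphi_h\sigma^2\le\varphi_h\sigma\,(2\omega-c\sigma).$$

Subdivide the band according to whether $\varphi_h>c/(4\omega)$. Where this holds, the sub-band has negligible width because $\varphi$ is bounded. On the other sub-bands $\sigma\ge1/\varphi_h\ge4\omega/c$, so the last display is at most $-c\sigma/2$. Shrink each of these by $s^{-2}$ on both sides and, if anything remains, apply (2). All levels not yet covered lie in finitely many thin strips around the boundary graphs. ∎

### A.4 Convergence Analysis

Fix $R$, and let $K$ be the closed ball of radius $R+1$. Define
$$U(u,s)=\Upsilon_{\varepsilon(s)}-\frac{\tau-1}4\,\eta(s)\sum_iw_i\big\langle\nabla\Upsilon^i_{\varepsilon(s)},S\nabla\Upsilon^i_{\varepsilon(s)}\big\rangle,\qquad D=BS\nabla U .$$

**Lemma A.3 (Client drift).** *On $\{|u_t|\le R\}$,*
$$\mathbb E[Bh_t\mid\mathcal F_t]=D(u_t,s_t)+O(\eta_t^2).$$
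*If the gradient errors have uniformly bounded $r$-th moments, $r\ge2$, then also $\mathbb E[|h_t|^r\mid\mathcal F_t]\le C$ there.*

*Proof.* Condition on $\mathcal F_t$, and let every client run its local steps. Write $D_i=S\nabla\Upsilon^i_{\varepsilon_t}$, $J_i=\nabla D_i(u_t)$ and $\Delta_k=u_i^k-u_t$. Since $D_i$ is Lipschitz, induction on $k\le\tau$ gives $\|\Delta_k\|_r\le C\eta_t$ and $\|h_i^k\|_r\le C$. Unbiasedness then gives $\mathbb E\Delta_k=-k\eta_tD_i(u_t)+O(\eta_t^2)$.

For all $\Delta$,
$$|D_i(u_t+\Delta)-D_i(u_t)-J_i\Delta|\le C|\Delta|^2 .$$
This follows from Taylor's theorem for $|\Delta|\le1$ and from the Lipschitz bound otherwise. Hence
$$\mathbb Eh_i^k=D_i(u_t)-k\eta_tJ_iD_i(u_t)+O(\eta_t^2).$$
Finally, $J_iD_i=\frac12S\nabla\langle\nabla\Upsilon^i_{\varepsilon_t},S\nabla\Upsilon^i_{\varepsilon_t}\rangle$ at $u_t$. Average over $k$ and $C_t$. ∎

**Lemma A.4 (The mean field).** *Let $J=\nabla D$. For $u\in K$ and large $s$:*

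*(H1) $D$ and $J$ are $C^1$, with $|D|+|J|+|\nabla J|\le C$ and $|\partial_sD|+|\partial_sJ|\le C/s$.*

*(H2) $|(i\omega+J)^{-1}|\le C/|\omega|$ for all real $\omega\ne0$.*

*(H3) A definable $C^1$ function $V(u,s)$, defined for $u$ near $K$, satisfies $\langle\nabla V,D\rangle\ge c(|\nabla V|^2+|D|^2)$.*

*Proof.* The function $U$ is $C^3$ in $u$ and polynomial in $\varepsilon(s),\eta(s)$. This gives (H1).

Let $\mu=1/(2\gamma)$. We have $-\nabla^2_{\theta\theta}\Upsilon_0\succeq(1/\gamma-L_2)I$ with $1/\gamma-L_2>\mu$. Also $|\nabla^2_{\theta z}\Upsilon_0|^2\le L_2^2+\gamma^{-2}<5\mu^2$. Since $U\to\Upsilon_0$ in $C^2(K)$ and $\beta\le1/20$, for large $s$
$$-U_{\theta\theta}\succeq\mu I,\qquad |U_{\theta z}|\le\frac{\mu}{2\sqrt\beta}. \tag{3}$$

For (H2), suppose $(i\omega+J)\psi=b$ with $\psi=(\psi_1,\psi_2)$ complex. Put $A=|\psi_1|/\sqrt\beta$ and $\varrho=|b|/|\omega|$. The second block row reads $(i\omega-U_{\theta\theta})\psi_2=b_2+U_{\theta z}\psi_1$. The matrix on the left has singular values at least $\max(|\omega|,\mu)$, so $|\psi_2|\le\varrho+A/2$.

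The matrix $SB^{-1}J=\nabla^2U$ is real symmetric. Taking the imaginary part of $\psi^*SB^{-1}b$ therefore gives $A^2-|\psi_2|^2\le\varrho|\psi|/\beta$. Together,
$$A^2/2-2\varrho^2\le\varrho(2A+\varrho)/\beta .$$
Thus $A\le C\varrho$ and $|\psi|\le C\varrho$.

For (H3), take $V=U+|\nabla_\theta U|^2/\mu$. With $a_1=|\nabla_zU|$ and $a_2=|\nabla_\theta U|$, (3) gives
$$\langle\nabla V,D\rangle\ge(\beta a_1^2-a_2^2)+(2a_2^2-\sqrt\beta\,a_1a_2)\ge\tfrac12|D|^2 .$$
Also $|\nabla V|\le C|D|$. ∎

**Proposition A.5 (Removing the noise).** *Let $D$ be any field satisfying (H1)–(H3), and let $e_t$ be martingale differences. Suppose that, on an event $\Omega_0$, we have $|u_t|\le R$ for all $t$ and*
$$u_{t+1}=u_t-\lambda_tD(u_t,s_t)+\lambda_te_t+O(\lambda_tt^{-1/2}).$$
*Assume either that $5/8<q<1$ and $\sup_t\|e_t\|_2<\infty$, or that $3/5<q<1$ and $\sup_t\|e_t\|_r<\infty$ for every $r$. Then, almost surely on $\Omega_0$, there is a curve $v(s)\in K$ with*
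$$u_t-v(s_t)\to0,\qquad\int^\infty\big(|\dot v|+|D(v,s)|\big)\,ds<\infty .$$

*Proof.* **Step 1: Exponents.** Choose $a$ and $r\ge2$ with
$$\max(0,2-\alpha)<a<\tfrac12,\qquad \tfrac r2(\alpha-3a)+a>1. \tag{4}$$
In the first case $\alpha>5/3$ and we take $r=2$. The last condition is then $a<(\alpha-1)/2$, which is compatible with the others. In the second case $\alpha>3/2$, so we can take $a<\alpha/3$ and then $r$ large. Fix $0<\kappa<\min(\alpha-1,\alpha+a-2)$.

**Step 2: Interpolation.** Let $u(s)$ and $M(s)$ interpolate $u_t$ and $\sum_{j<t}\lambda_je_j$ linearly at the nodes $s_t$. On $\Omega_0$, (H1) gives
$$|\dot u+D(u,s)-\dot M|\le C\rho(s),\qquad\rho(s)=s^{-(1+\alpha)/2}(1+|e_t|)\ \text{ for }s\in(s_t,s_{t+1}). \tag{5}$$
Here we used $|u_{t+1}-u_t|\le C\lambda_t(1+|e_t|)$ and $\lambda_t\le Ct^{-1/2}$. Since $\kappa<\alpha-1$, we have $\mathbb E\int^\infty s^{1+\kappa}\rho^2<\infty$.

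**Step 3: Noise on long windows.** Let $T_k=k^{1/(1-a)}$ and $I_k=[T_{k-1},T_{k+1}]$. The length of $I_k$ is $\ell_k\asymp T_k^a$. For $l\in\mathbb Z$, put $\omega_l=2\pi l/\ell_k$ and
$$c_{k,l}=\frac1{\ell_k}\int_{I_k}\dot M(s)e^{-i\omega_ls}\,ds,\qquad m_k=\ell_k\sum_{l\in\mathbb Z}\frac{|c_{k,l}|}{1+|l|}.$$

We can write $\ell_kc_{k,l}=\sum_tb_te_t$ with deterministic $|b_t|\le\lambda_t$, where only rounds meeting $I_k$ contribute. Burkholder's inequality [18] and Minkowski's inequality give
$$\Big\|\sum_tb_te_t\Big\|_r^2\le C_r\sum_t|b_t|^2\|e_t\|_r^2\le C\ell_kT_k^{-\alpha}.$$
For $r=2$ this is just orthogonality. Use this bound for $|l|\le l_0=\lceil T_k^{1+\alpha}\rceil$. By Cauchy–Schwarz and Parseval, the other terms of $m_k$ sum to at most
$$C\ell_k\,l_0^{-1/2}\Big(\frac1{\ell_k}\int_{I_k}|\dot M|^2\Big)^{1/2}.$$
The last factor is bounded in $L^r$. Consequently,
$$\|m_k\|_r\le CT_k^{(a-\alpha)/2}\log T_k .$$

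Let $m(s)=\max\{m_k:s\in I_k\}$. By (4) and the choice of $\kappa$,
$$\sum_k\mathbb E(\ell_km_k)^r\le C\int^\infty s^{-a+r(3a-\alpha)/2}\log^rs\,ds<\infty,$$
$$\mathbb E\int^\infty s^{1+\kappa}(s^{-a}m)^2\,ds\le C\int^\infty s^{1+\kappa-a-\alpha}\log^2s\,ds<\infty .$$
Hence, almost surely,
$$s^am(s)\to0,\qquad\int^\infty s^{1+\kappa}\big(s^{-a}m+\rho\big)^2ds<\infty. \tag{6}$$
Fix an outcome in $\Omega_0$ satisfying (6). The rest of the proof is deterministic, so it may use future noise.

**Step 4: The corrector.** For a real matrix $J$ satisfying (H2) and $s\in I_k$, define
$$N_k(J,s)=\sum_{l\ne0}(i\omega_l+J)^{-1}c_{k,l}\,e^{i\omega_ls}.$$
The series is real and converges absolutely. Its termwise derivative converges in $L^2(I_k)$, and
$$\partial_sN_k+JN_k=\dot M-c_{k,0}.$$
Differentiating a resolvent in $J$ produces two resolvents. Thus (H2) gives
$$|N_k|\le Cm_k,\qquad|\partial_JN_k|\le C\sum_{l\ne0}\frac{|c_{k,l}|}{\omega_l^2}\le C\ell_km_k,\qquad|c_{k,0}|\le\frac{m_k}{\ell_k}.$$
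For fixed $k$, the resolvent bounds at the frequencies $\omega_l$ persist near $J$. So $N_k$ is continuous, and is $C^1$ in $(J,s)$ away from the nodes $s_t$.

Let $\chi_k$ be the piecewise linear hat function supported on $I_k$ with $\chi_k(T_k)=1$. Then $\sum_k\chi_k=1$ for large $s$, and $|\chi_k'|\le C/\ell_k$. For $v\in K$, put
$$N(v,s)=\sum_k\chi_k(s)\,N_k(J(v,s),s).$$
By (H1),
$$|N|\le Cm,\qquad|\nabla N|\le Cs^am,\qquad\partial_sN+J(v,s)N=\dot M+O(s^{-a}m). \tag{7}$$
The last error collects the terms with $\chi_k'$, $c_{k,0}$ and $\partial_sJ$. The third of these is $O(s^{a-1}m)$, which is $O(s^{-a}m)$ because $a<1/2$.

**Step 5: Change of variables.** By (6) and (7), for large $s$ the map $v\mapsto u(s)-N(v,s)$ is a contraction of $K$ into itself. Let $v(s)$ be its fixed point, so that
$$u(s)=v(s)+N(v(s),s).$$
Then $u(s)-v(s)\to0$, and $v$ is locally Lipschitz and piecewise $C^1$. Differentiating, and using (5) and (7), we obtain
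$$(I+\nabla N)\dot v=-D(v+N,s)+J(v,s)N+O(s^{-a}m+\rho).$$
The terms $\dot M$ have cancelled. By Taylor's theorem, the first two terms on the right equal $-D(v,s)+O(m^2)$. By (6), eventually $m^2\le s^{-a}m$. Since $\nabla N\to0$,
$$|\dot v+D(v,s)|\le o(1)\,|D(v,s)|+C(s^{-a}m+\rho). \tag{8}$$

**Step 6: Finite length.** By (H3), (8) and Young's inequality, for large $s$,
$$\langle\nabla V,\dot v\rangle\le-\tfrac c2|\nabla V|^2+C(s^{-a}m+\rho)^2 .$$
Lemma A.2 and (6) give $\int^\infty|\nabla V(v,s)|<\infty$. By (H3), $|D|\le C|\nabla V|$. The last term in (8) is integrable by (6) and Cauchy–Schwarz. Hence $|\dot v|$ is integrable. ∎

**Proof of Theorem 3.4.** Take $\Omega_0=\{\sup_t|u_t|\le R\}$ and
$$e_t=-B\big(h_t-\mathbb E[h_t\mid\mathcal F_t]\big)\mathbf 1\{|u_t|\le R\}.$$
Since $\eta_t^2=O(t^{-1/2})$, Lemmas A.3 and A.4 verify the hypotheses of Proposition A.5. The curve $v$ has finite length, so it converges, and so does $u_t$. Take the union over integers $R$. ∎

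**Proof of Corollary 3.8.** Take $D=\nabla f$ and $V=f$. Conditions (H1) and (H3) are immediate, and (H2) holds because the Hessian is symmetric. Apply Proposition A.5 for each integer $R$. ∎

### A.5 Analysis of the Limit

**Proof of Theorem 3.6.** Let $u_*=(z_*,\theta_*)$ be the common limit of $u_t$ and $v(s)$. The integrable function $D(v(s),s)$ tends to $BS\nabla\Upsilon_0(u_*)$, so this vector is zero. Hence $\theta_*=\theta^*(z_*)$, and (1) gives (i).

If $p\le1-q$, then $\int^\infty\varepsilon(s)\,ds=\infty$. So there are times $s^j\to\infty$ with $\nabla U(v(s^j),s^j)=o(\varepsilon^j)$, where $\varepsilon^j=\varepsilon(s^j)$. Write $v(s^j)=(z^j,\theta^j)$. Since $p<1/4$, we have $\eta=o(\varepsilon)$, and therefore $\nabla\Upsilon_{\varepsilon^j}(z^j,\theta^j)=o(\varepsilon^j)$. Strong concavity gives $\theta^j-\theta^*(z^j)=o(\varepsilon^j)$. By (1),
$$\varepsilon^j\nabla F(z^j)+\nabla\Gamma(z^j)=o(\varepsilon^j).$$
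This is (ii) with $c^j=1/\varepsilon^j$.

By (1) again, $c^j\nabla\Gamma(z^j)=A_j^\top\nu_j$ with $\nu_j=c^j(y^j-\theta^*(z^j))$. Here $A_j$ is the average of $[\nabla^2_{yx}G,\ \nabla^2_{yy}G]$ on the segment from $(x^j,\theta^*(z^j))$ to $z^j$. If $z_*$ is feasible, then $\theta^*(z_*)=y_*$, so $A_j\to A_*$. Full row rank makes $\nu_j$ bounded. Any limit point of $\nu_j$ proves (iii). ∎

**Proof of Proposition 3.7.** Let $\Psi_t=\varepsilon_t(F-\underline F)+2\Gamma-\Upsilon_0$ and $D_t=BS\nabla\Upsilon_{\varepsilon_t}$. Then $\Psi_t\ge\Psi_{t+1}\ge\Gamma\ge0$, and $\nabla\Psi_t$ is uniformly Lipschitz.

The bounds (3) hold globally for $\Upsilon_0$, so $|\nabla\Gamma-\nabla_z\Upsilon_0|\le|\nabla_\theta\Upsilon_0|/(2\sqrt\beta)$. With $a_1=|\nabla_z\Upsilon_{\varepsilon_t}|$ and $a_2=|\nabla_\theta\Upsilon_0|$, this gives
$$\langle\nabla\Psi_t,D_t\rangle\ge\beta a_1^2-\sqrt\beta\,a_1a_2+a_2^2\ge\tfrac12|D_t|^2,\qquad|\nabla\Psi_t|\le C|D_t| .$$

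The additional assumptions give $|\nabla\Upsilon^i_{\varepsilon_t}|\le C(1+|D_t|)$. Induction over the local steps yields
$$|\mathbb E[Bh_t\mid\mathcal F_t]-D_t|\le C\eta_t(1+|D_t|),\qquad\mathbb E[|h_t|^2\mid\mathcal F_t]\le C(1+|D_t|^2).$$
For small $c_0$, the descent lemma and Young's inequality now give
$$\mathbb E\Psi_{t+1}(u_{t+1})\le\mathbb E\Psi_t(u_t)+C(\lambda_t^2+\lambda_t\eta_t^2).$$
These errors sum to at most $Cc_\lambda$. Also $\Upsilon_0(u_0)=0$ and $\Gamma(z_0)\le\gamma|\nabla_yG(z_0)|^2$. By Fatou's lemma, $\mathbb E\liminf_t\Gamma(z_t)$ obeys the asserted bound.

The definable function $\Gamma$ has finitely many critical values, so it has none in some interval $(0,\Gamma_0)$. By Theorem 3.6(i), an infeasible limit has $\Gamma(z_*)\ge\Gamma_0$. Apply Markov's inequality. ∎

### A.6 Proof of Theorem 3.5

The growing penalty will create a valley and a ridge at distance of order $\delta_t$. The coordinate $x_4$ moves in opposite directions along them, at speed of order $\delta_t^3$. Rare mean-zero jumps move the iterate from the valley to the ridge.

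**Step 1: The instance.** The interval $[\,q+p-\frac12,\ \frac13(1-q-p)\,]$ has a positive left endpoint and length at least $p$. It therefore contains $kp$ for some integer $k\ge1$. Put
$$a_t=\beta\lambda_t\varepsilon_t,\qquad\delta_t=\varepsilon_t^k,\qquad\pi_t=a_t^2/\delta_t^2 .$$
Then
$$\sum_ta_t\delta_t^3=\infty,\qquad\sum_t\pi_t=\infty,\qquad\pi_t\to0,\qquad 1/t=o(a_t\delta_t). \tag{9}$$

Let $G=y^2/2$ and $F=F_1(x_1)+F_2(x_3,x_4,y)$. When their arguments lie in $[-2,2]$, set
$$F_1=\frac{x_1^2}2,\qquad F_2=-\frac{\gamma y}{1+\gamma}+\frac{x_3^3}3-y^{2k}x_3\Big(3+x_4-\frac{x_4^3}3\Big).$$
Extend both by definable $C^\infty$ cutoffs with compact support.

Start with $x_1=1$ and $x_2=0$. For small $c_\lambda$, the coordinate $x_1$ is positive and strictly decreasing, so it records the round. The coordinate $x_2$ will record past jumps.

**Step 2: Motion without noise.** Write $\nu=x_3/\delta_t$ and $d=(y,\theta)-\varepsilon_t(1,1/(1+\gamma))$. While $|\nu|\le10$, $|x_4|<1$ and $d=O(\varepsilon_t)$, direct substitution gives
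$$d_{t+1}=(I-\lambda_tA)d_t+o(\lambda_t\varepsilon_t),\qquad A=\begin{pmatrix}\beta(1-1/\gamma)&\beta/\gamma\\-1/\gamma&1+1/\gamma\end{pmatrix}.$$
The matrix $A$ has positive trace and determinant $\beta$. So in some Euclidean norm, $|I-\lambda A|\le1-c\lambda$ for small $\lambda$. Since $\varepsilon_t-\varepsilon_{t+1}=o(\lambda_t\varepsilon_t)$, for any fixed $\varrho>0$ the bound $|d_t|\le\varrho\varepsilon_t$ is preserved for large $t$. Choose $\varrho$ so that this bound implies $y^{2k}/\delta_t^2\in[6/7,12/11]$.

The factor $3+x_4-x_4^3/3$ lies in $[7/3,11/3]$, and $\delta_t/\delta_{t+1}=1+o(a_t\delta_t)$ by (9). Hence, for $t\ge t_0$,
$$\nu_{t+1}=\nu_t+a_t\delta_t(b_t-\nu_t^2),\qquad b_t\in[1.5,4.5], \tag{10}$$
$$x_{4,t+1}=x_{4,t}+a_t\delta_t\,y_t^{2k}\,\nu_t\,(1-x_{4,t}^2). \tag{11}$$
Enlarge $t_0$ so that $\pi_t\le1$, the increments in (10) have size at most $0.1$, and the coefficient of $1-x_4^2$ in (11) has size below $1/2$. We also require $|x_3|,|y|\le2$ in this region. Then $|x_4|<1$ is preserved.

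By (10), $\nu$ increases by at least $ca_t\delta_t$ on $[-1.1,1.1]$ and decreases by at least $ca_t\delta_t$ where $2.5\le|\nu|\le10$. With (9) and (11), this has three consequences.

- (a) An orbit with $\nu\in[-1,10]$ stays in that interval, enters $[1,3]$ and remains there. Eventually $x_4\ge1/2$ forever.
- (b) An orbit with $\nu\in[-3,-1]$ forever eventually has $x_4<-1/2$.
- (c) An orbit in $[-3,-2.5]$ leaves $[-3,-1]$ on the left. An orbit in $[-1.1,-1]$ leaves it on the right.

For small $c_\lambda$, each noiseless update is the identity plus a contraction, hence a bijection. We can thus choose the initial $(x_3,x_4,y,\theta)$ so that $d=0$, $\nu=2$ and $x_4=0$ at time $t_0$.

**Step 3: Landing points.** Fix a time $t\ge t_0$ and admissible values of all coordinates except $\nu$. Consider the values $\nu\in[-3,-1]$ whose noiseless orbit first leaves this interval on the right, and those whose orbit first leaves on the left. By (c) and continuity, these two sets are relatively open, disjoint and nonempty.

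The infimum of the first set belongs to neither set. Its orbit stays in $[-3,-1]$ and, by (b), reaches $x_4<-1/2$ in finite time. A nearby value $\nu^\circ$ in the first set therefore has the following property:

- (d) Its noiseless orbit keeps $\nu<0$ until $x_4<-1/2$, and it leaves $[-3,-1]$ on the right.

**Step 4: The noise.** Call a state at time $t\ge t_0$ *active* if $\nu\in[1,3]$ and $x_4\ge1/2$. There is no noise at other states. At an active state, let $\nu^+\in[1,3]$ be the value after the noiseless update. Choose $\nu^\circ$ as in Step 3 for the updated values of the other coordinates. Add to the updated $x$ one of the two vectors
$$\pm\big(0,\ 3^{-t},\ (\nu^\circ-\nu^+)\delta_{t+1},\ 0\big),$$
each with probability $\pi_t/2$. The plus sign lands at $\nu^\circ$, and the minus sign lands in $[3,9]$. The corresponding gradient errors are $\pm g$, where $g$ is the displayed vector divided by $-a_t$ and has zero $y$-component. They have mean zero and variance $\pi_t|g|^2\le C$.

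This noise comes from a single time-independent sampling oracle. Each round has finitely many reachable states. The coordinate $x_1$ determines the round, and $x_2$ determines the jump history by uniqueness of balanced ternary expansions. So $z$ determines the reachable state, and the reachable points $z$ have pairwise disjoint balls around them.

In the ball around each active point $\bar z$, take a smooth compactly supported function $\phi_{\bar z}$ with $\nabla\phi_{\bar z}(\bar z)=g$ and $|\nabla\phi_{\bar z}|\le C|g|$. Let $t(\bar z)$ be its round. For $\xi$ uniform on $[-1,1]$, define
$$f(z;\xi)=F(z)+\operatorname{sign}(\xi)\sum_{\bar z}\mathbf 1\{|\xi|\le\pi_{t(\bar z)}\}\,\phi_{\bar z}(z).$$
The sum is finite for every $\xi\ne0$, so each sample loss is smooth. Its gradient is unbiased and has uniformly bounded variance. Thus Assumptions 3.1–3.3 hold, and the iterates are bounded by Steps 2 and 3.

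**Step 5: Nonconvergence.** Let $\Sigma=\sum_t\pi_t\mathbf 1\{\text{state }t\text{ is active}\}$. By the conditional Borel–Cantelli lemma, almost surely $\Sigma<\infty$ implies finitely many jumps. After the last jump, (a) and (d) make all late states active. Then $\Sigma=\infty$ by (9), a contradiction.

Hence $\Sigma=\infty$ almost surely, and the same lemma gives infinitely many jumps with the plus sign. Each occurs when $x_4\ge1/2$. By (d), each is followed by a time at which $x_4<-1/2$. ∎
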